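\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\p}{\overset{p}{\to}}
\newcommand{\dlim}{\overset{d}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{What Does It Take to Compare Robust and Pooled Variances?\\
\large Short Proofs of the Directional Identity and the Ratio Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Hounyo2026} proves two theorems on the robust and pooled variances of a
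regression contrast. The main one expresses their difference as an empirical
covariance. The other gives a normal limit for their estimated ratio. We prove
both at full strength. Our proof of the identity is one line long, but it
condenses the known algebra and is not a different argument. The substantive
simplification is in the limit theory. A single Cauchy--Schwarz inequality,
applied in the column space of the design, replaces all the separate estimates
for passing from errors to residuals. It also shows that the remainder
assumption of the original limit theorem is redundant, and that consistency
needs no condition on the eigenvalues of the design or the size of the
regressors.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Switching a regression table from classical to robust standard errors can raise
some entries, lower others, and leave the rest alone. \citet{Hounyo2026}
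accounts for this with an exact formula for each contrast $a'\beta$, and
supplies a limit theorem for judging whether an observed change exceeds sampling
noise. The formula is elementary, whereas the limit theorem rests on six
assumptions and several pages of estimates. We ask how much argument the two
results require.

\paragraph{The main result.}
Let $V_H(a)$ be the variance of the least squares estimate of $a'\beta$ under
error variances $\sigma_i^2$, and let $V_R(a)$ be its value when these are all
replaced by their mean $\bar\sigma^2$. Theorem~1 of \citet{Hounyo2026} states
that
\[
    V_H(a)-V_R(a)
    =\sum_{i=1}^n\ell_i(a)(\sigma_i^2-\bar\sigma^2)
    =n\Cov_n\{\ell_i(a),\sigma_i^2\},
\]
where $\ell_i(a)$ is the squared weight of observation $i$ in the estimate.
Reading the statement from right to left, we prove both equalities by inserting
one intermediate expression.

\paragraph{Implications for the sample ratio.}
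To estimate $R(a)=V_H(a)/V_R(a)$, one uses residuals $\hat u$ in place of errors
$u$. A weighted sum of squares then changes by $(u-\hat u)'T(u+\hat u)$, with
$T$ diagonal. The first factor lies in the $k$-dimensional column space of the
design, so the other factor can be projected onto that space before the
Cauchy--Schwarz inequality is applied. The resulting bound is strong enough for
both consistency and asymptotic normality. No rate for $\hat\beta-\beta$ and no
split into linear and quadratic remainders is needed.

\paragraph{Contributions and scope.}
For the identity, our gain is only in length. The existing proofs are already a
few steps from the definitions, and we have not found one that is simpler in
substance. For the limit theory, the proof is simpler and the hypotheses are
weaker. We obtain Hounyo's Proposition~4 (consistency) from two of its four
assumptions. We obtain Hounyo's Theorem~2 (normality) without its Assumption~5,
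which postulates that the residual remainder is negligible and is verified there
for bounded regressors with balanced leverage. Apart from elementary
inequalities and Slutsky's theorem, the only outside result we use is the
Lindeberg--Feller theorem.

\paragraph{Related literature.}
One line of work compares the two variances. \citet{White1980} bases a
heteroskedasticity test on the difference between the robust and classical
covariance estimators. \citet[Sections~11--12]{Buja2019} study the ratio of
asymptotic variances for each coefficient under random regressors, and derive a
null limit for its estimate. For a single coefficient, their statistic is the
sample ratio considered here. \citet[equation~(9)]{Kranz2024} records the
variance of a coefficient as a sum of error variances weighted by partial
leverages. \citet{Gillen2025} relates the two standard errors through the
correlation of squared residuals with squared regressors; we have seen only the
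abstract of that paper. The closest precedent for our proof of the identity is
the matrix calculation in \citet[Appendix~A.6]{Hounyo2026}, which gives its
first equality.

A second line of work studies the effect of using residuals. The hat matrix is a
standard tool for this purpose; see \citet{ChesherJewitt1987} on bias and
\citet{CJN2018} on models with many covariates. Our residual bound is an
elementary estimate in that tradition. Its nearest relative is
\citet[Appendix~A.9]{Hounyo2026}, where the linear remainder is controlled
through its variance. The centering of the ratio and the use of the
Lindeberg--Feller theorem are taken from Appendix~A.10 of that paper, whose
terminology we also adopt.

Section~\ref{sec:identity} proves the identity. Section~\ref{sec:sample} sets up
the sample ratio and states the residual bound. Section~\ref{sec:asymptotics}
gives the limit results, and Section~\ref{sec:conclusion} concludes. The
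remaining proofs are in the appendix.

\section{The Regression Model and the Directional Identity}
\label{sec:identity}

Let $y=X\beta+u$, where $X$ is an $n\times k$ matrix of rank $k$ with rows
$x_i'$. We treat $X$ as nonrandom, which amounts to conditioning on it. The
errors have mean zero and covariance matrix
$\Sigma=\diag(\sigma_1^2,\ldots,\sigma_n^2)$. Put
$\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$ and $\hat\beta=(X'X)^{-1}X'y$. For
$a\in\R^k$, the heteroskedastic and pooled variances of $a'\hat\beta$ are
\[
    V_H(a)=a'(X'X)^{-1}X'\Sigma X(X'X)^{-1}a,
    \qquad
    V_R(a)=\bar\sigma^2a'(X'X)^{-1}a.
\]
The directional leverages are $\ell_i(a)=\{a'(X'X)^{-1}x_i\}^2$. With bars
denoting averages over $i$, the empirical covariance of two lists is
\[
    \Cov_n\{f_i,g_i\}=\overline{fg}-\bar f\,\bar g
    =\frac1n\sum_{i=1}^n f_i(g_i-\bar g).
\]

\begin{theorem}[Directional identity; Hounyo's Theorem~1]
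\label{thm:identity}
For every $a\in\R^k$,
\[
    V_H(a)-V_R(a)
    =\sum_{i=1}^n\ell_i(a)(\sigma_i^2-\bar\sigma^2)
    =n\Cov_n\{\ell_i(a),\sigma_i^2\}.
\]
\end{theorem}

\begin{proof}
The vector $q=X(X'X)^{-1}a$ has $q_i^2=\ell_i(a)$, so
\[
    n\Cov_n\{\ell_i(a),\sigma_i^2\}
    =\sum_i\ell_i(a)(\sigma_i^2-\bar\sigma^2)
    =q'\Sigma q-\bar\sigma^2q'q
    =V_H(a)-V_R(a).\qedhere
\]
\end{proof}

The last equality substitutes for $q$ and cancels $X'X$ against its inverse in
$q'q$. That cancellation is the content of Lemma~1 in \citet{Hounyo2026}.
Starting from the product-moment form of the covariance saves the recentering
step of the original proof.

\section{The Relevance Ratio and Its Sample Analogue}
\label{sec:sample}

From now on let $a\ne0$ and $\bar\sigma^2>0$, and drop the argument $a$. Put
$A=a'(X'X)^{-1}a=q'q$. The information weights $w_i=q_i^2/A$ are nonnegative and
sum to one. The relevance ratio and the standard-error inflation factor are
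\[
    R=\frac{V_H}{V_R}=\frac{\sum_iw_i\sigma_i^2}{\bar\sigma^2},
    \qquad S=\sqrt R.
\]
Let $\hat u=y-X\hat\beta$ and $\hat\sigma^2=n^{-1}\sum_i\hat u_i^2$. The
estimates $\widehat V_H=\sum_i\ell_i\hat u_i^2$ and
$\widehat V_R=A\hat\sigma^2$ give
\[
    \widehat R=\frac{\widehat V_H}{\widehat V_R}
    =\frac{\sum_iw_i\hat u_i^2}{\hat\sigma^2},
    \qquad \widehat S=\sqrt{\widehat R},
\]
with $\widehat R=0$ if $\hat\sigma^2=0$.

Set $d_i=w_i-R/n$ and $z_i=u_i^2-\sigma_i^2$. The formula for $R$ says that
$\sum_id_i\sigma_i^2=0$. Hence
\begin{equation}
    \hat\sigma^2(\widehat R-R)
    =\sum_id_i\hat u_i^2
    =\sum_id_iz_i+r_n,
    \qquad
    r_n=\sum_id_i(\hat u_i^2-u_i^2).
\label{eq:decomposition}
\end{equation}

To bound $r_n$, let $H=X(X'X)^{-1}X'$ be the orthogonal projection onto the
column space of $X$. Its diagonal entries $h_i=x_i'(X'X)^{-1}x_i$ lie in $[0,1]$
and sum to $k$.

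\begin{lemma}[Residual bound]
\label{lem:residual}
If $\sigma_i^2\le K$ for all $i$, then for any real constants $t_1,\ldots,t_n$,
\[
    \E\Bigl|\sum_it_i(\hat u_i^2-u_i^2)\Bigr|
    \le 2K\Bigl(k\sum_ih_it_i^2\Bigr)^{1/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:residual}. The bound holds at every sample
size and uses only the first two moments of the errors.

\section{Consistency and Normality of the Sample Ratio}
\label{sec:asymptotics}

Let $n\to\infty$ with $k$ fixed. The design, the contrast and the error
distributions may all depend on $n$.

\begin{assumption}[Moments]
\label{ass:moments}
The errors are independent with mean zero. There are constants $K,c>0$, not
depending on $n$, such that $\E u_i^4\le K^2$ for all $i$ and
$\bar\sigma^2\ge c$.
\end{assumption}

This is Hounyo's Assumption~2. It implies $\sigma_i^2\le K$,
$\Var(z_i)\le K^2$ and $0\le R\le K/c$.

\begin{proposition}[Consistency]
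\label{prop:consistency}
If Assumption~\ref{ass:moments} holds and $\max_iw_i\to0$, then
$\widehat R-R\p0$ and $\widehat S-S\p0$.
\end{proposition}

The proof is in Appendix~\ref{app:limits}. The condition on the weights is
Hounyo's Assumption~3. For the limit distribution we use two further conditions.

\begin{assumption}[Leverage]
\label{ass:leverage}
$n\sum_ih_iw_i^2\to0$.
\end{assumption}

This follows from the original hypotheses. Indeed, since
$h_i\le\|x_i\|^2/\lambda_{\min}(X'X)$ and $\sum_iw_i^2\le\max_iw_i$,
\[
    n\sum_ih_iw_i^2
    \le\frac{\max_i\|x_i\|^2\cdot\max_iw_i}{\lambda_{\min}(n^{-1}X'X)}.
\]
Hounyo's Assumption~4 says that the numerator tends to zero, and Hounyo's
Assumption~1 keeps the denominator away from zero.

\begin{assumption}[Lindeberg condition]
\label{ass:lindeberg}
Put $\tau_n^2=\sum_id_i^2\Var(z_i)$ and $\Psi_n=n\tau_n^2/(\bar\sigma^2)^2$.
The sequence $\Psi_n$ has a limit in $(0,\infty)$, and for each $\varepsilon>0$,
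\[
    \tau_n^{-2}\sum_i
    \E\bigl[d_i^2z_i^2\,\mathbf 1\{|d_iz_i|>\varepsilon\tau_n\}\bigr]\to0.
\]
\end{assumption}

This is Hounyo's Assumption~6 with the factor $A$ cancelled. In the notation of
that paper, $b_i=Ad_i$, $s_n=A\tau_n$ and $\Psi_n=ns_n^2/V_R^2$. The next result
therefore contains Hounyo's Theorem~2.

\begin{theorem}[Normal limit for the sample ratio]
\label{thm:clt}
Under Assumptions~\ref{ass:moments}--\ref{ass:lindeberg},
\[
    \frac{\sqrt n(\widehat R-R)}{\sqrt{\Psi_n}}\dlim N(0,1)
    \qquad\text{and}\qquad
    \frac{\sqrt n(\widehat S-S)}{\sqrt{\Psi_n/(4R)}}\dlim N(0,1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:limits}. Since $R$ depends on $n$ and no
positive lower bound on it is assumed, we derive the second limit directly
instead of by the delta method.

\begin{remark}[The remainder assumption is redundant]
Hounyo's Assumption~5 requires
$A\sum_it_i(\hat u_i^2-u_i^2)=o_p(n^{-3/2})$ for $t_i=w_i$ and for $t_i=1/n$.
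Under Assumptions~1, 2 and~4 of that paper, $A=O(n^{-1})$ and our
Assumptions~\ref{ass:moments} and~\ref{ass:leverage} hold.
Lemma~\ref{lem:residual} then gives the orders $o_p(n^{-3/2})$ and
$O_p(n^{-2})$, respectively.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The directional identity is the definition of covariance, written out for the
squared least squares weights. Its sampling theory needs one more fact:
residuals and errors differ by a vector in a fixed $k$-dimensional space.
Lemma~\ref{lem:residual} turns that fact into a bound that serves for both
consistency and normality. We have not addressed the estimation of $\Psi_n$,
which feasible confidence intervals require.

\appendix
\section{Proofs of the Remaining Results}

\subsection{Proof of Lemma~\ref{lem:residual}}
\label{app:residual}

Let $T=\diag(t_1,\ldots,t_n)$ and $v=u+\hat u=(2I-H)u$. Since $u-\hat u=Hu$ and
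$H=H'=H^2$,
\[
    \sum_it_i(u_i^2-\hat u_i^2)=(Hu)'Tv=(Hu)'(HTv).
\]
In the positive semidefinite order, $\E uu'\preceq KI$, and so
$\E vv'\preceq K(2I-H)^2\preceq4KI$. Therefore
\[
    \E\|Hu\|^2\le K\tr H=Kk,
    \qquad
    \E\|HTv\|^2\le4K\tr(HT^2H)=4K\sum_ih_it_i^2.
\]
The Cauchy--Schwarz inequality gives the claim.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:consistency} and Theorem~\ref{thm:clt}}
\label{app:limits}

\paragraph{Step 1: Two uses of the lemma.}
Work under Assumption~\ref{ass:moments}. Take $t_i=1/n$ in
Lemma~\ref{lem:residual}, noting that $\Var(n^{-1}\sum_iz_i)\le K^2/n$. Then
take $t_i=d_i$, noting that $d_i^2\le w_i^2+R^2/n^2$ because $w_i,R\ge0$. The
results are
\begin{equation}
    \E|\hat\sigma^2-\bar\sigma^2|\le\frac{2Kk}{n}+\frac K{\sqrt n},
    \qquad
    \E|r_n|\le2K\Bigl(k\sum_ih_iw_i^2+\frac{k^2R^2}{n^2}\Bigr)^{1/2}.
\label{eq:bounds}
\end{equation}
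In particular $\hat\sigma^2/\bar\sigma^2\p1$, and $\hat\sigma^2\ge c/2$ with
probability tending to one.

\paragraph{Step 2: Consistency.}
If $\max_iw_i\to0$, then $\sum_iw_i^2\to0$. Thus $\E|r_n|\to0$ by
\eqref{eq:bounds}, and $\E(\sum_id_iz_i)^2\le K^2(\sum_iw_i^2+R^2/n)\to0$. Now
\eqref{eq:decomposition} gives $\widehat R-R\p0$. The inequality
$|\widehat S-S|\le|\widehat R-R|^{1/2}$ completes the proof of
Proposition~\ref{prop:consistency}.

\paragraph{Step 3: Normality of the ratio.}
The Lindeberg--Feller theorem \citep[Theorem~27.2]{Billingsley1995} states that
the row sums of a triangular array with independent, mean-zero entries in each
row, divided by their standard deviations, converge in law to $N(0,1)$ when the
Lindeberg condition holds. Assumption~\ref{ass:lindeberg} is that condition for
the array $d_iz_i$, so $\sum_id_iz_i/\tau_n\dlim N(0,1)$. By \eqref{eq:bounds}
and Assumption~\ref{ass:leverage}, $\sqrt n\,r_n\p0$, while
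$\sqrt n\,\tau_n=\bar\sigma^2\sqrt{\Psi_n}$ stays away from zero. On the event
$\hat\sigma^2>0$, equation \eqref{eq:decomposition} reads
\[
    Z_n:=\frac{\sqrt n(\widehat R-R)}{\sqrt{\Psi_n}}
    =\frac{\bar\sigma^2}{\hat\sigma^2}\cdot
     \frac{\sum_id_iz_i+r_n}{\tau_n},
\]
and Slutsky's theorem gives $Z_n\dlim N(0,1)$.

\paragraph{Step 4: The square root.}
Put $m_n=R\sqrt{n/\Psi_n}$. Since $\widehat R\ge0$, we have $Z_n\ge-m_n$. The
normal law is unbounded below, so $m_n$ has no bounded subsequence; that is,
$m_n\to\infty$. Hence $R>0$ for large $n$ and $\widehat R/R=1+Z_n/m_n\p1$.
Finally,
\[
    \frac{\sqrt n(\widehat S-S)}{\sqrt{\Psi_n/(4R)}}
    =\frac{2Z_n}{1+(\widehat R/R)^{1/2}}\dlim N(0,1).
\]
\hfill$\square$

\begin{thebibliography}{9}

\bibitem[Billingsley(1995)]{Billingsley1995}
Billingsley, P. (1995).
\emph{Probability and Measure}, 3rd ed. Wiley, New York.

\bibitem[Buja et~al.(2019)]{Buja2019}
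Buja, A., L. Brown, R. Berk, E. George, E. Pitkin, M. Traskin, K. Zhang, and
L. Zhao (2019).
Models as approximations I: Consequences illustrated with linear regression.
\emph{Statistical Science} 34, 523--544. arXiv:1404.1578.

\bibitem[Cattaneo et~al.(2018)]{CJN2018}
Cattaneo, M.~D., M. Jansson, and W.~K. Newey (2018).
Inference in linear regression models with many covariates and
heteroscedasticity.
\emph{Journal of the American Statistical Association} 113, 1350--1361.

\bibitem[Chesher and Jewitt(1987)]{ChesherJewitt1987}
Chesher, A. and I. Jewitt (1987).
The bias of a heteroskedasticity consistent covariance matrix estimator.
\emph{Econometrica} 55, 1217--1222.

\bibitem[Gillen(2025)]{Gillen2025}
Gillen, B. (2025).
A moment-based representation for heteroskedasticity robust standard errors.
\emph{Journal of Econometric Methods}. doi:10.1515/jem-2024-0023.

\bibitem[Hounyo(2026)]{Hounyo2026}
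Hounyo, U. (2026).
When does heteroskedasticity matter? A contrast-specific theory of robust
inference. arXiv:2607.03331.

\bibitem[Kranz(2024)]{Kranz2024}
Kranz, S. (2024).
From replications to revelations: Heteroskedasticity-robust inference.
arXiv:2411.14763.

\bibitem[White(1980)]{White1980}
White, H. (1980).
A heteroskedasticity-consistent covariance matrix estimator and a direct test
for heteroskedasticity. \emph{Econometrica} 48, 817--838.

\end{thebibliography}

\end{document}
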